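\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\IG}{\mathrm{IG}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\bfseries Noisy but exact: Markov chains with averaged acceptance ratios and the inverse Gaussian law}

\vspace{5mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent The noisy exchange algorithm replaces an intractable Metropolis-Hastings ratio by an average of $N$ unbiased estimates. It leaves the posterior invariant when $N=1$ and when $N=\infty$, and is regarded as approximate in between. We ask whether it can be exact in between. We prove that averaging unbiased ratio estimates preserves every target for infinitely many $N$ if and only if the multiplicative noise is inverse Gaussian, with the same variance for a move and its reverse. This case occurs for the noisy exchange algorithm: in a Cauchy regression model with a Rayleigh covariate, it is reversible with respect to the posterior for every $N$, every prior and every proposal. For regular models, exactness at a single $N\geq2$ implies exactness at all $N$, and natural exponential families are never exact at any $N\geq2$. Outside the exact case, under moment and smoothness conditions, the worst-case bias has order exactly $N^{-k/2}$, where the integer $k$ measures how many cumulants the noise shares with an inverse Gaussian law.

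\paragraph{Keywords and Phrases:} Markov chain Monte Carlo; noisy exchange algorithm; inverse Gaussian distribution; characterisation theorems.
\end{abstract}

\section{Introduction}

Many models in spatial statistics and network analysis have a likelihood $f(y|\theta)=q_\theta(y)/Z(\theta)$ whose normalising constant cannot be computed. The exchange algorithm of \citet{murray} samples from the posterior of such a model by drawing $y'$ from $f(\cdot|\theta')$ at the proposed parameter $\theta'$, and using $q_\theta(y')/q_{\theta'}(y')$ as an unbiased estimate of $Z(\theta)/Z(\theta')$. \citet{afeb} proposed to average $N$ such estimates, and called the result the noisy exchange algorithm. They pointed out that the posterior is invariant at both ends of this family, $N=1$ and $N=\infty$, but that there is no such guarantee in between. Under boundedness assumptions, they proved that the error is $O(N^{-1/2})$.

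Later work has taken two routes. One is to bound the error of noisy chains under weaker ergodicity assumptions, as in \citet{mlr}, \citet{rs} and \citet{mrs}. The other is to change the algorithm. \citet{adyc,aydc} observe that plain averaging breaks detailed balance in general, and restore it by choosing at random between two different sampling and acceptance mechanisms. Neither route says for which models the original algorithm is actually biased. This suggests three questions.
\begin{enumerate}
\item Is there a non-trivial model for which the noisy exchange algorithm is exact with $1<N<\infty$?
\item If so, what characterises these models, and does the answer depend on $N$?
\item For the remaining models, which feature of the model fixes the order of the bias?
\end{enumerate}
We have not found the first two in the literature. The closest work on the third is \citet{nfw}, who obtain an error of order $1/N$ when the noise has the same variance in both directions. All three answers involve the inverse Gaussian law.

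In Section~\ref{sec:general} we work with arbitrary unbiased estimates of the acceptance ratio. We show, with no moment condition beyond unbiasedness, that the inverse Gaussian is the only noise that can be averaged without creating bias (Theorem~\ref{thm:char}). We then give matching upper and lower bounds on the bias for other noises (Theorem~\ref{thm:rate}). Section~\ref{sec:examples} returns to the noisy exchange algorithm. There we construct a smooth model on $\R$ all of whose likelihood ratios are inverse Gaussian (Theorem~\ref{thm:cauchy}), prove that for regular models one value of $N$ decides all the others (Theorem~\ref{thm:single}), and treat Gibbs random fields. Proofs are collected in Appendix~\ref{sec:proofs}.

\section{Noisy MCMC algorithms with averaged ratios}
\label{sec:general}

Let $\Theta$ be a Borel subset of $\R^d$ with a $\sigma$-finite reference measure, written $\mathrm{d}\theta$, such as Lebesgue or counting measure. For a target density $\pi$ and a proposal density $h$, the Metropolis-Hastings ratio is
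\[
\alpha(\theta,\theta')=\frac{\pi(\theta')h(\theta|\theta')}{\pi(\theta)h(\theta'|\theta)}.
\]
We write $\|\cdot\|$ for the total variation distance and $x_+=\max(x,0)$.

\subsection{Averaged noisy Metropolis-Hastings}

Suppose that we can generate independent copies of $\alpha(\theta,\theta')W$. The \emph{noise} $W$ is non-negative with mean one, and its law $F_{\theta,\theta'}$ depends measurably on $(\theta,\theta')$ and does not depend on $\pi$. Let $\hat P_N$ be the transition kernel of Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{Averaged noisy Metropolis-Hastings algorithm}
\label{alg}
\begin{algorithmic}
\For{$n=0,1,2,\dots$}
\State Propose $\theta'\sim h(\cdot|\theta_n)$.
\State Generate $\hat\alpha_i=\alpha(\theta_n,\theta')W_i$, with $W_1,\dots,W_N$ i.i.d.\ from $F_{\theta_n,\theta'}$.
\State Move to $\theta_{n+1}=\theta'$ with probability $\min\bigl(1,\frac1N\sum_{i=1}^N\hat\alpha_i\bigr)$; else keep $\theta_{n+1}=\theta_n$.
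\EndFor
\end{algorithmic}
\end{algorithm}

We say that the algorithm is \emph{exact at $N$} if $\pi\hat P_N=\pi$ for every target density $\pi$. We ask for every target because a particular one, such as a flat target with symmetric proposal and noise, can be invariant by symmetry alone.

Call a pair $\theta\ne\theta'$ \emph{linked} if $h(\theta'|\theta)h(\theta|\theta')>0$. Given a pair, we always write $W\sim F_{\theta,\theta'}$ and $W'\sim F_{\theta',\theta}$ for the noises of the move and of its reverse, and $\bar W,\bar W'$ for averages of $N$ independent copies. For $r>0$, put
\begin{equation}
\label{eq:D}
D_N(r)=\E\min(1,r\bar W)-\E\min(r,\bar W')=\E(\bar W'-r)_+-\E(1-r\bar W)_+ .
\end{equation}
This measures the failure of detailed balance between $\theta$ and $\theta'$ when the true ratio is $r$.

\begin{lemma}
\label{lem:balance}
Algorithm~\ref{alg} is exact at $N$ if and only if $D_N\equiv0$ for almost every linked pair. In that case $\hat P_N$ is reversible with respect to $\pi$, whatever the target $\pi$.
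\end{lemma}

\subsection{Characterisation of the exact case}

For $v>0$, let $\IG(v)$ be the inverse Gaussian law with mean one and variance $v$, that is, with density
\[
p_v(w)=\frac{1}{\sqrt{2\pi vw^3}}\exp\left(-\frac{(w-1)^2}{2vw}\right),\qquad w>0.
\]
Let $\IG(0)$ be the point mass at $1$. We use the following classical facts \citep{tweedie,cf}. The Laplace transform of $\IG(v)$ is $\exp\{(1-\sqrt{1+2vt})/v\}$, which is finite near $t=0$. So the law is determined by its moments, its cumulant of order $j\geq2$ is $(2j-3)!!\,v^{j-1}$, and an average of $N$ independent copies has law $\IG(v/N)$. Moreover $p_v(1/w)=w^3p_v(w)$, so that
\begin{equation}
\label{eq:selfdual}
\E[Vg(1/V)]=\E g(V)\qquad\text{for }V\sim\IG(v)\text{ and measurable }g\geq0 .
\end{equation}

\begin{thm}
\label{thm:char}
The following are equivalent.
\begin{itemize}
\item[(a)] Algorithm~\ref{alg} is exact at infinitely many $N$.
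\item[(b)] Algorithm~\ref{alg} is exact at every $N\geq1$.
\item[(c)] For almost every linked pair there is a $v\geq0$, depending on the pair, such that $W$ and $W'$ both have law $\IG(v)$.
\end{itemize}
\end{thm}

\begin{rmk}
At this level of generality, a single $N$ cannot replace (a). The log-normal law with mean one satisfies \eqref{eq:selfdual} and is infinitely divisible \citep{thorin}. For any given $N$ it is therefore the law of $\bar W$ for some noise $W$, which is not inverse Gaussian.
\end{rmk}

\begin{rmk}
The answer is the same for Barker's rule, and for any continuous acceptance function $b:[0,\infty)\to[0,1]$ with $b(r)=rb(1/r)$ and $b\not\equiv0$. Indeed, $D_N(r)$ is then replaced by $D^b_N(r)=\E b(r\bar W)-r\E b(\bar W'/r)$. The Fourier transform of $t\mapsto e^{-t/2}D^b_N(e^t)$ at $\tau$ equals $\E\bar W^{1/2-i\tau}-\E(\bar W')^{1/2+i\tau}$ times the Fourier transform of $e^{-t/2}b(e^t)$. The latter function is at most $e^{-|t|/2}$, so its transform is analytic and has isolated zeros. Hence the condition $D^b_N\equiv0$ does not depend on $b$.
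\end{rmk}

\subsection{Theoretical guarantees outside the exact case}

Suppose that $W$ and $W'$ have moments of all orders. We define the \emph{index} of the pair as follows.
\begin{itemize}
\item If $\Var\,W\neq\Var\,W'$, the index is $1$.
\item If both variances equal $v$, let $m\geq3$ be the lowest order at which a cumulant of $W$ or of $W'$ differs from that of $\IG(v)$. Let $\Delta$ and $\Delta'$ be the $m$th cumulants of $W$ and $W'$ minus that of $\IG(v)$. The index is $m$ if $\Delta=(-1)^m\Delta'$, and $m-1$ otherwise.
\item If there is no such $m$, both laws are $\IG(v)$ and the index is $\infty$.
\end{itemize}
Let $k$ be the essential infimum of the index over pairs $\theta\ne\theta'$. We use three assumptions.

\medskip
\noindent{\bf (A1)} $\Theta$ has finite measure, $h$ is symmetric, and $1/c_h\leq h\leq c_h$ for a constant $c_h$.

\noindent{\bf (A2)} For each $j$, $\E W^j$ is bounded uniformly over pairs.

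\noindent{\bf (A3)} Over the pairs with $\sigma^2=\Var\,W>0$, each moment of $X=(W-1)/\sigma$ is uniformly bounded, and $\sup_{\theta,\theta'}\sup_{|t|\geq t_0}|\E e^{itX}|<1$ for every $t_0>0$.
\medskip

Assumption {\bf (A3)} is a uniform Cram\'er condition. Let $\Pi$ be the set of target densities with $\sup\pi\leq4\inf\pi$.

\begin{thm}
\label{thm:rate}
Assume {\bf (A1)}, {\bf (A2)} and $k<\infty$. If $k\geq2$, assume also {\bf (A3)}. There are constants $0<c\leq C<\infty$ such that, for all large $N$, the kernel $\hat P_N$ has a unique invariant law $\pi_N$ for each $\pi\in\Pi$, and
\[
cN^{-k/2}\leq\sup_{\pi\in\Pi}\|\pi_N-\pi\|\leq CN^{-k/2}.
\]
\end{thm}

Under these assumptions, then, the worst-case bias is either zero for all $N$ or of an exact polynomial order. Section~\ref{sec:gibbs} shows that every $k\geq1$ occurs. The lower bound uses piecewise constant targets, and a particular smooth target may have a smaller bias.

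\subsection{Connection with the penalty method}

For positive noise, $D_1\equiv0$ says that $\E[Wg(1/W)]=\E g(W')$ for all $g\geq0$. That this condition implies reversibility is known; see \citet{nfw} and \citet[Section~2]{av}. In mathematical finance, its symmetric form is called put-call symmetry \citep{cl}. The standard example is log-normal noise, which gives the penalty method of \citet{cd}.

The idea of comparing a noisy chain with an exact \emph{randomised} chain, rather than with the ideal chain, is due to \citet{nfw}, who use the penalty method for this purpose. We borrow it in the proofs of Theorems~\ref{thm:char} and~\ref{thm:rate}. Because the inverse Gaussian family is closed under averaging, it allows the comparison to be continued to every order, and gives lower bounds too. Their rate $1/N$ for equal variances is consistent with $k\geq2$.

Theorem~\ref{thm:char} is also a characterisation of the inverse Gaussian law through sample means. It differs from the classical one of \citet{khatri}, which rests on the independence of two statistics computed from one sample.

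\section{Examples}
\label{sec:examples}

\subsection{Noisy exchange algorithm}

Let $f(y|\theta)=q_\theta(y)/Z(\theta)$ be strictly positive densities with respect to a common measure, let $\pi_0$ be the prior, and let $\pi$ be the posterior. The noisy exchange algorithm draws $y'_1,\dots,y'_N$ independently from $f(\cdot|\theta')$ and uses the ratio
\[
\frac{q_{\theta'}(y)\pi_0(\theta')h(\theta|\theta')}{q_\theta(y)\pi_0(\theta)h(\theta'|\theta)}\,
\frac1N\sum_{i=1}^N\frac{q_\theta(y_i')}{q_{\theta'}(y_i')}
=\alpha(\theta,\theta')\,\frac1N\sum_{i=1}^N\frac{f(y_i'|\theta)}{f(y_i'|\theta')}.
\]
It is thus Algorithm~\ref{alg} with a likelihood ratio as noise:
\[
W=\frac{f(y'|\theta)}{f(y'|\theta')},\qquad y'\sim f(\cdot|\theta').
\]
Changing the prior changes $\pi$ and leaves the noise alone, so exactness means that the posterior is invariant for every prior. A change of measure gives
\begin{equation}
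\label{eq:dual}
\E[Wg(1/W)]=\E g(W').
\end{equation}
Hence $D_1\equiv0$, which is the validity of the exchange algorithm. By \eqref{eq:selfdual} and \eqref{eq:dual}, if $W\sim\IG(v)$ then $W'\sim\IG(v)$.

\subsection{Cauchy regression}

It is easy to find two densities with an inverse Gaussian likelihood ratio. With a continuous proposal, however, Theorem~\ref{thm:char} asks for this property simultaneously for a continuum of pairs. The following model has it. The observation $y=(a,x)$ consists of a covariate $a$ with the Rayleigh law and a response $x=\theta a+\xi$, where $\xi$ is an independent standard Cauchy error:
\begin{equation}
\label{eq:model}
f(a,x|\theta)=\frac{a\,e^{-a^2/2}}{\pi\{1+(x-\theta a)^2\}},\qquad a>0,\quad x\in\R,\quad\theta\in\R .
\end{equation}

\begin{thm}
\label{thm:cauchy}
In model \eqref{eq:model}, $W\sim\IG\bigl((\theta-\theta')^2\bigr)$ for all $\theta,\theta'$. Consequently the noisy exchange algorithm is reversible with respect to the posterior for every $N$, every prior and every proposal. A move from $\theta$ to $\theta'\ne\theta$ with $\alpha(\theta,\theta')=r>0$ is accepted with probability
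\[
\Phi(u_-)+r\Phi(-u_-)-(1+r)e^{2\lambda}\Phi(-u_+),\qquad
\lambda=\frac{N}{(\theta-\theta')^2},\quad u_\pm=\sqrt\lambda\Bigl(\sqrt r\pm\frac1{\sqrt r}\Bigr),
\]
where $\Phi$ is the standard normal distribution function.
\end{thm}

The extra draws do change the chain. For $r=1$ and $|\theta-\theta'|=2$, the formula gives $0.48$, $0.77$ and $0.92$ at $N=1$, $10$ and $100$. Since sample means decrease in the convex order, the comparison in \citet[Section~2]{av} shows that asymptotic variances are non-increasing in $N$ and bounded below by those of the ideal chain.

The example extends to larger samples and to any dimension, provided that the averaging is done observation by observation.

\begin{cor}
\label{cor:reg}
Let $\Theta\subset\R^d$ and let $y_1,\dots,y_\ell$ be independent, with $y_j$ drawn from \eqref{eq:model} at the slope $\beta_j(\theta)$, for measurable functions $\beta_j$. Draw $y'_{j1},\dots,y'_{jN}$ at the slope $\beta_j(\theta')$, all independently, and estimate the acceptance ratio by
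\[
\alpha(\theta,\theta')\prod_{j=1}^{\ell}\frac1N\sum_{i=1}^N\frac{f(y'_{ji}|\beta_j(\theta))}{f(y'_{ji}|\beta_j(\theta'))}.
\]
The resulting chain is reversible with respect to the posterior for every $N$, $\ell$, prior and proposal.
\end{cor}

\subsection{Regular models}

In practice the algorithm is run with one value of $N$. For regular models, this one value already forces the inverse Gaussian law. Let $\Theta\subset\R^d$ be open and connected, with Lebesgue measure, and assume the following for each fixed $\theta'\in\Theta$.

\medskip
\noindent{\bf (H1)} For every integer $j\geq2$, the map $\theta\mapsto\E W^j$ is finite and real-analytic on $\Theta$.

\noindent{\bf (H2)} For every integer $j\geq1$, the map $\theta\mapsto f(\cdot|\theta)/f(\cdot|\theta')$ is differentiable at $\theta'$ in $L^j(f(\cdot|\theta'))$, and its derivative, the score, is not the zero vector almost surely.
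\medskip

These hypotheses hold for model \eqref{eq:model}, as we check in the appendix.

\begin{thm}
\label{thm:single}
Assume {\bf (H1)} and {\bf (H2)}, and let $h$ be positive on a neighbourhood of the diagonal of $\Theta\times\Theta$. If the noisy exchange algorithm is exact at one $N\geq2$, then $W$ is inverse Gaussian for all $\theta,\theta'\in\Theta$. The algorithm is then exact at every $N$ and for every proposal.
\end{thm}

\subsection{Gibbs random fields and other exponential families}
\label{sec:gibbs}

Now let $q_\theta(y)=\exp(\theta^Ts(y))$, where $s$ is not almost everywhere constant and $Z$ is finite on the open set $\Theta$. Gibbs random fields, such as the Ising model and exponential random graph models, are the case of a finite sample space.

\begin{cor}
\label{cor:exp}
If $h$ is positive on a neighbourhood of the diagonal, the noisy exchange algorithm for such a family is not exact at any $N\geq2$.
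\end{cor}

Theorem~\ref{thm:rate} gives the size of the bias.

\begin{cor}
\label{cor:orders}
Assume {\bf (A1)}. For the noisy exchange algorithm, $\sup_{\pi\in\Pi}\|\pi_N-\pi\|$ has exact order
\begin{itemize}
\item[(i)] $N^{-1/2}$ for every Gibbs random field with non-constant $s$ and bounded open $\Theta$;
\item[(ii)] $N^{-1}$ for the Gaussian location model with bounded open $\Theta$;
\item[(iii)] $N^{-k/2}$, for any prescribed integer $k\geq1$, for some model with two parameter values.
\end{itemize}
\end{cor}

In case (i), the targets in $\Pi$ come from priors that are uniformly bounded above and below. So the rate of \citet{afeb} cannot be improved under their assumptions, for any non-trivial Gibbs random field.

\section{Conclusion}

Averaging estimates of the acceptance ratio need not introduce any bias. It introduces none at any $N$ precisely when the noise is inverse Gaussian, and otherwise the first cumulant that departs from this law sets the order of the worst-case bias. For the noisy exchange algorithm the exact case contains a smooth regression model and no natural exponential family on an open parameter set. The normalising constant of model \eqref{eq:model} is known, although the algorithm does not use it, so we do not claim an exact sampler for a previously intractable posterior.

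Two questions are left open. We do not know whether, for a single pair of densities, exactness at one $N\geq2$ forces an inverse Gaussian likelihood ratio; the proof of Theorem~\ref{thm:single} needs a family of pairs approaching the diagonal. Nor do we know whether a model satisfying {\bf (H1)} and {\bf (H2)}, with all likelihood ratios inverse Gaussian, can have Fisher information of rank greater than one.

\appendix
\section{Proofs}
\label{sec:proofs}

We will use twice the observation that interchanging $\theta$ and $\theta'$ replaces $D_N(r)$ by $-rD_N(1/r)$.

\medskip
\noindent{\it Proof of Lemma~\ref{lem:balance}.}
When $\theta\sim\pi$, the density of an accepted move from $\theta$ to $\theta'$ is
\[
J(\theta,\theta')=\E\min\{\pi(\theta)h(\theta'|\theta),\ \pi(\theta')h(\theta|\theta')\bar W\}.
\]
For $\theta\neq\theta'$, both $J(\theta,\theta')$ and $J(\theta',\theta)$ vanish unless the pair is linked and $\pi(\theta)\pi(\theta')>0$. In the remaining case,
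\begin{equation}
\label{eq:flow}
J(\theta,\theta')-J(\theta',\theta)=\pi(\theta)h(\theta'|\theta)D_N(\alpha(\theta,\theta')).
\end{equation}
So the condition on $D_N$ implies reversibility, and hence exactness.

For the converse, note that
\begin{equation}
\label{eq:net}
\pi(A)-\pi\hat P_N(A)=\iint_{A\times A^c}\{J(\theta,\theta')-J(\theta',\theta)\}\dd\theta\dd\theta'.
\end{equation}
Take disjoint sets $A,B$ of finite positive measure, and $\pi\propto\mathbf 1_A+t\mathbf 1_B$ with $t>0$. By exactness, the function
\[
h(\theta'|\theta)\,D_N\bigl(t\,h(\theta|\theta')/h(\theta'|\theta)\bigr),
\]
set to zero on pairs that are not linked, has integral zero over $A\times B$. It is integrable there because $|D_N|\leq1$. The same holds for every measurable sub-rectangle, so the function vanishes almost everywhere on $A\times B$. Countably many such rectangles cover almost all pairs $\theta\ne\theta'$. We conclude by taking $t$ rational and using the continuity of $D_N$.

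For the noisy exchange algorithm, we may choose $A$ and $B$ so that the likelihood of the data is bounded below on them. Proper priors are therefore enough. $\square$

\medskip
The next lemma is the reason why Theorem~\ref{thm:char} needs no moment assumption.

\begin{lemma}
\label{lem:moments}
Suppose that a pair satisfies $D_n\equiv0$ and $D_N\equiv0$, where $n<N$. Then $W$ and $W'$ have moments of all orders. If moreover $\E(W'-1)_+\leq1/2$, then $\E(W')^j$ is bounded in terms of $j,n,N$ only.
\end{lemma}

\noindent{\it Proof.}
Put $c(r)=\E(W'-r)_+$ and $p(r)=\E(1-rW)_+$. For $x_1,\dots,x_L\geq0$ with mean $\bar x$,
\[
\Bigl(\sum_ix_i-r\Bigr)_+\geq\sum_i(x_i-r)_+,\qquad
\Bigl(1-\sum_ix_i\Bigr)_+\leq\prod_i(1-x_i)_+\leq(1-\bar x)_+ .
\]
Together with Jensen's inequality, these give, for averages of $L$ copies,
\[
c(Lr)\leq\E(\bar W'-r)_+\leq c(r),\qquad p(r)^L\leq\E(1-r\bar W)_+\leq p(r/L)^L.
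\]
By \eqref{eq:D}, the two middle terms are equal when $L=n$ and when $L=N$. Therefore $p(r)^n\leq c(r)$ and $c(N^2r)\leq p(r)^N$, whence $c(N^2r)\leq c(r)^{N/n}$. Iterating,
\[
c(N^{2l})\leq c(1)^{(N/n)^l},\qquad l\geq0.
\]
Now $c(1)=1-\E\min(1,W')<1$, and $c$ is non-increasing and at most $1$. The formula $\E(W')^j=j(j-1)\int_0^\infty r^{j-2}c(r)\dd r$, valid for $j\geq2$, gives both claims for $W'$. Interchanging $\theta$ and $\theta'$ gives the claim for $W$. $\square$

\medskip
\noindent{\it Proof of Theorem~\ref{thm:char}.}
Under (c), $\bar W$ and $\bar W'$ have law $\IG(v/N)$. Then \eqref{eq:selfdual} with $g(x)=\min(r,x)$ gives $D_N\equiv0$, and (b) follows from Lemma~\ref{lem:balance}. Clearly (b) implies (a).

Assume (a). For almost every linked pair, $D_N\equiv0$ for infinitely many $N$. Fix such a pair. By Lemma~\ref{lem:moments}, all moments of $W$ and $W'$ are finite. Let $v=\Var\,W$ and $V\sim\IG(v)$. Since $\IG(v)$ is determined by its moments, it is enough to show that $W$, $W'$ and $V$ have the same cumulants. Suppose not. Let $m\geq2$ be the lowest order at which they do not all agree, and let $\Delta,\Delta'$ be the $m$th cumulants of $W,W'$ minus that of $V$.

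Writing $\kappa_i$ for the cumulants of $W$, we have
\begin{equation}
\label{eq:partitions}
\E(\bar W-1)^j=\sum_{\mathcal P}\prod_{B\in\mathcal P}\kappa_{|B|}N^{1-|B|},
\end{equation}
where $\mathcal P$ runs over the partitions of $\{1,\dots,j\}$ without singletons. In particular $\E(\bar W-1)^{2m}=O(N^{-m})$. Subtract from \eqref{eq:partitions} the same formula for $V$. The partitions whose blocks all have fewer than $m$ elements cancel. Every other partition contributes $O(N^{-m})$, except the one-block partition when $j=m$, which contributes $\Delta N^{1-m}$. So if $g$ is smooth on $[0,\infty)$ and $g^{(2m)}$ is bounded, Taylor's formula at $1$ gives
\begin{equation}
\label{eq:taylor}
\E g(\bar W)-\E g(\bar V)=\frac{\Delta\,g^{(m)}(1)}{m!}N^{1-m}+O(N^{-m}).
\end{equation}
The same holds with $W'$ and $\Delta'$.

Let $\psi$ be smooth with compact support in $(0,\infty)$, and put
\[
g_1(x)=\int(x-r)_+\psi(r)\dd r,\qquad g_2(x)=\int(1-rx)_+\psi(r)\dd r .
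\]
Then $g_1''(x)=\psi(x)$ and $g_2''(x)=x^{-3}\psi(1/x)$, so \eqref{eq:taylor} applies to both functions. Also $\E g_1(\bar V)=\E g_2(\bar V)$, by the first part of the proof. Hence
\[
\int\psi(r)D_N(r)\dd r=\E g_1(\bar W')-\E g_2(\bar W)
=\frac{\Delta'g_1^{(m)}(1)-\Delta\,g_2^{(m)}(1)}{m!}N^{1-m}+O(N^{-m}).
\]
The left side vanishes for infinitely many $N$, so $\Delta'g_1^{(m)}(1)=\Delta\,g_2^{(m)}(1)$ for every $\psi$.

If $m=2$, then $\Delta=0$ by the choice of $v$. If $m\geq3$, take $\psi=1$ near $1$. Then $g_1^{(m)}(1)=0$ and $g_2^{(m)}(1)\neq0$, so again $\Delta=0$. A choice of $\psi$ with $\psi^{(m-2)}(1)\ne0$ now gives $\Delta'=0$. This contradicts the definition of $m$. $\square$

\medskip
\noindent{\it Proof of Theorem~\ref{thm:rate}.}
Write $\eps=N^{-1/2}$. We first prove two claims about the pairs of index at least $k$, which form a set of full measure.
\begin{itemize}
\item[(C1)] $\sup_r|D_N(r)|\leq C\eps^k$, uniformly over these pairs.
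\item[(C2)] There is a real $z_0$ such that $\eps^{-k}D_N(1+\eps z_0)$ converges for each of these pairs, and the limit $L(\theta,\theta')$ is non-zero on a set of positive measure.
\end{itemize}

For $r\geq2$, the two terms on the right of \eqref{eq:D} are at most $\E(\bar W'-1)^{2j}$ and $4^j\E(\bar W-1)^{2j}$. Using \eqref{eq:partitions} and {\bf (A2)}, and interchanging $\theta$ and $\theta'$ to cover $r\leq1/2$, we get
\begin{equation}
\label{eq:far}
\sup_{r\notin(1/2,2)}|D_N(r)|=O(N^{-j})\quad\text{for every }j,\text{ uniformly over pairs.}
\end{equation}

\emph{The case $k=1$.} Since $\min(1,\cdot)$ and $\min(r,\cdot)$ are $1$-Lipschitz, $|D_N(r)|\leq r\E|\bar W-1|+\E|\bar W'-1|$. With \eqref{eq:far}, this gives (C1). By the central limit theorem and uniform integrability,
\[
\eps^{-1}D_N(1)\to\frac{\sqrt{\Var\,W'}-\sqrt{\Var\,W}}{\sqrt{2\pi}},
\]
which gives (C2) with $z_0=0$.

\emph{The case $k\geq2$.} We use the Edgeworth expansion with non-uniform remainder, in the following form, which is a consequence of Osipov's inequality \citep[Chapter~VI, \S3]{petrov}. For a family of standardised variables satisfying the conditions in {\bf (A3)}, and for each $q\geq1$, the distribution function $F_N$ of $\eps(X_1+\dots+X_N)$ satisfies
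\[
\Bigl|F_N(x)-\Phi(x)-\sum_{l=1}^{q}\eps^lQ_l(x)\Bigr|\leq\frac{C\eps^{q+1}}{(1+|x|)^2},
\]
uniformly over the family. Here the Fourier transform of $Q_l'$ is the coefficient of $\eps^l$ in the formal series $\exp\{-t^2/2+\sum_{j\geq3}\eps^{j-2}\kappa_j(X)(it)^j/j!\}$.

Fix a pair of index at least $k$. The two variances have a common value $\sigma^2$, which is bounded by {\bf (A2)}. If $\sigma=0$ then $D_N\equiv0$, so let $\sigma>0$ and $V\sim\IG(\sigma^2)$. The variables $(V-1)/\sigma$ also satisfy the conditions in {\bf (A3)}. Indeed, their cumulants are bounded. By Scheff\'e's lemma their densities are continuous in $\sigma$ in $L^1$, with the standard normal density $\gamma$ as limit at $\sigma=0$. They thus lie in a compact set of densities in $L^1$, on which the Cram\'er condition holds uniformly.

Put $\eta=\sigma\eps$ and
\[
S(z)=\E\Bigl(\frac{\bar W-1}{\eta}-z\Bigr)_+-\E\Bigl(\frac{\bar V-1}{\eta}-z\Bigr)_+ ,
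\]
and define $\tilde S$ in the same way from $W'$. As the means agree, $S$ is unchanged if $(x-z)_+$ is replaced by $(z-x)_+$ in both terms. Subtracting from \eqref{eq:D} the same expression for $V$, which is zero, we obtain
\begin{equation}
\label{eq:DS}
D_N(1+\eta z)=\eta\Bigl\{\tilde S(z)-(1+\eta z)\,S\Bigl(\frac{-z}{1+\eta z}\Bigr)\Bigr\}.
\end{equation}

Let $m\geq3$ be such that the cumulants of $W,W',V$ agree at all orders below $m$. Let $\Delta,\Delta'$ be the differences at order $m$, which may now both vanish, and put $\omega=\Delta/(m!\,\sigma^m)$ and $\omega'=\Delta'/(m!\,\sigma^m)$. Up to order $\eps^{m-1}$, the difference between the formal series for $W$ and for $V$ is
\[
e^{-t^2/2}\bigl\{\eps^{m-2}\omega(it)^m+\eps^{m-1}[b_1(it)^{m+1}+b_2(it)^{m+3}]\bigr\},
\]
where $\omega,b_1,b_2$ are bounded uniformly over pairs. Now $(it)^je^{-t^2/2}$ is the Fourier transform of $(-1)^j\gamma^{(j)}$, and $\int(x-z)_+\gamma^{(j)}(x)\dd x=\gamma^{(j-2)}(z)$. Integrating the Edgeworth expansion with $q=m-1$ over $(z,\infty)$ therefore gives, uniformly in $z$,
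\[
S(z)=\eps^{m-2}(-1)^m\omega\,\gamma^{(m-2)}(z)+\eps^{m-1}R(z)+O(\eps^m),
\]
and likewise for $\tilde S$ with $\omega'$. Here and below, $R$ stands for a linear combination of $\gamma^{(m-1)}$ and $\gamma^{(m+1)}$ whose coefficients are bounded and do not depend on $N$. Uniformly over $1+\eta z\in[1/2,2]$, Taylor's formula in $\eta$ and the decay of $\gamma$ give
\[
(1+\eta z)\gamma^{(j)}\Bigl(\frac z{1+\eta z}\Bigr)=\gamma^{(j)}(z)+\eta\{z\gamma^{(j)}(z)-z^2\gamma^{(j+1)}(z)\}+O(\eta^2).
\]
From the recursion $z\gamma^{(j)}=-\gamma^{(j+1)}-j\gamma^{(j-1)}$ we get
\[
z\gamma^{(m-2)}-z^2\gamma^{(m-1)}=-m(m-2)\gamma^{(m-3)}-2m\gamma^{(m-1)}-\gamma^{(m+1)}.
\]
Substituting in \eqref{eq:DS}, and using $\gamma^{(j)}(-z)=(-1)^j\gamma^{(j)}(z)$, we find
\begin{multline}
\label{eq:expansion}
D_N(1+\eta z)=\sigma\eps^{m-1}\{(-1)^m\omega'-\omega\}\gamma^{(m-2)}(z)\\
+\sigma\eps^m\{\sigma\omega\,m(m-2)\gamma^{(m-3)}(z)+R(z)\}+O(\eps^{m+1}),
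\end{multline}
uniformly over pairs and over $1+\eta z\in[1/2,2]$.

A pair of index at least $k$ is of one of two kinds.
\begin{itemize}
\item The cumulants agree up to and including order $k$. We take $m=k+1$. The first term of \eqref{eq:expansion} has order $\eps^k$, and is a non-zero function of $z$ exactly when the index is $k$.
\item They first differ at order $m=k$, and $\omega=(-1)^m\omega'\neq0$. The first term vanishes. The second has order $\eps^k$, and is a non-zero function because the derivatives of $\gamma$ are linearly independent.
\end{itemize}
With \eqref{eq:far}, this proves (C1). It also shows that $\eps^{-k}D_N(1+\eps z)$ converges to a continuous function of $z$, which is not identically zero for the pairs of index $k$. These pairs have positive measure, so some rational $z_0$ satisfies (C2).

\emph{Upper bound.} For $\pi\in\Pi$ we have $\alpha\geq1/4$. Since $\min(1,x)\geq x-x^2/4$, every move is accepted with probability at least $1/4-\E\bar W^2/64$, which exceeds $1/8$ for large $N$. So $\hat P_N(\theta,\mathrm d\theta')\geq\mathrm d\theta'/(8c_h)$. Hence $\hat P_N$ contracts total variation by a factor $\rho<1$ that does not depend on $N$ or $\pi$, and it has a unique invariant law $\pi_N$. From $\pi-\pi\hat P_N=(\pi-\pi_N)-(\pi-\pi_N)\hat P_N$,
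\begin{equation}
\label{eq:perturb}
(1-\rho)\|\pi-\pi_N\|\leq\|\pi-\pi\hat P_N\|\leq2\|\pi-\pi_N\|.
\end{equation}
By \eqref{eq:flow}, \eqref{eq:net} and (C1), the middle term is at most $C\eps^k$.

\emph{Lower bound.} The function $L$ in (C2) is bounded and is not zero almost everywhere. As in the proof of Lemma~\ref{lem:balance}, there are then disjoint sets $A,B$ with $I=\iint_{A\times B}hL\neq0$. Let $\pi$ be proportional to $1$ on $A$, to $1+\eps z_0$ on $B$, and to $1/3$ elsewhere. For large $N$ we have $\pi\in\Pi$, and the value $\pi_A$ of $\pi$ on $A$ is bounded away from zero. Since $h$ is symmetric, \eqref{eq:flow}, \eqref{eq:net} and \eqref{eq:far} give
\[
\pi(A)-\pi\hat P_N(A)=\pi_A\iint_{A\times B}h(\theta'|\theta)D_N(1+\eps z_0)\dd\theta\dd\theta'+o(\eps^k)=\eps^k\{\pi_AI+o(1)\}.
\]
The last step is dominated convergence, using (C1) and (C2). The second inequality in \eqref{eq:perturb} completes the proof. $\square$

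\medskip
\noindent{\it Proof of Theorem~\ref{thm:cauchy}.}
Let $\delta=\theta-\theta'\neq0$. Under $f(\cdot|\theta')$,
\[
W=\frac{1+\xi^2}{1+(\xi-\delta a)^2}.
\]
We condition on $a$ and pass to the circle, as is usual for Cauchy likelihood ratios \citep{mcc,no}. Write $\xi=\tan\phi$ with $\phi$ uniform on $(-\pi/2,\pi/2)$, and put $u=\delta a$ and $b=1+u^2/2$. Then
\[
\frac1W=\cos^2\phi+(\sin\phi-u\cos\phi)^2=b-u\sin2\phi+\frac{u^2}2\cos2\phi .
\]
As $u^2+u^4/4=b^2-1$, this has the law of $b+\sqrt{b^2-1}\cos U$ for a uniform angle $U$. Its density at $t$ is $1/(\pi\sqrt{2bt-t^2-1})$, on the set where the root is real. So, with $Q=(w-1)^2/w$, the conditional density of $W$ is
\[
\frac{w^{-3/2}}{\pi\sqrt{\delta^2a^2-Q}}\,\mathbf 1\{\delta^2a^2>Q\}.
\]
We integrate against $ae^{-a^2/2}\dd a$ and substitute $t^2=a^2-Q/\delta^2$. This is the integral behind the Box-Muller transform, and it gives
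\[
\frac{w^{-3/2}e^{-Q/(2\delta^2)}}{\pi|\delta|}\int_0^\infty e^{-t^2/2}\dd t=p_{\delta^2}(w).
\]
Hence $W$ and $W'$ have law $\IG(\delta^2)$. So $D_N\equiv0$ for every pair and every $N$, which gives reversibility.

By \eqref{eq:selfdual},
\[
\E\min(1,r\bar W)=\mathbb P(\bar W>1/r)+r\,\mathbb P(\bar W\geq r).
\]
The formula for the acceptance probability follows from the distribution function of $\IG(1/\lambda)$, which is
\[
\Phi\bigl(\sqrt\lambda(w^{1/2}-w^{-1/2})\bigr)+e^{2\lambda}\Phi\bigl(-\sqrt\lambda(w^{1/2}+w^{-1/2})\bigr).
\]

We also check {\bf (H1)} and {\bf (H2)} for this model. The moments of $W$ are polynomials in $\delta^2$, which gives {\bf (H1)}. We have $W\leq2b$ and $|\partial W/\partial\delta|\leq aW\leq a(2+\delta^2a^2)$. Dominated convergence then gives {\bf (H2)}, with score $2a\xi/(1+\xi^2)$. $\square$

\medskip
\noindent{\it Proof of Corollary~\ref{cor:reg}.}
In both directions, the noise is a product of independent variables with laws $\IG(\{\beta_j(\theta)-\beta_j(\theta')\}^2/N)$. Applying \eqref{eq:selfdual} to one factor at a time shows that the product satisfies \eqref{eq:selfdual} too. Now apply Lemma~\ref{lem:balance} with a single copy of this noise. $\square$

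\medskip
\noindent{\it Proof of Theorem~\ref{thm:single}.}
We show that, as $\theta\to\theta'$, the moments of $W$ agree with those of an inverse Gaussian law to infinite order, and then use analyticity.

\emph{Step 1: balance holds for all nearby pairs.} By {\bf (H2)}, $\theta\mapsto f(\cdot|\theta)$ is continuous in $L^1$. The representation
\[
\E\min(1,r\bar W)=\int\min\Bigl\{\prod_if(y_i|\theta'),\ \frac rN\sum_if(y_i|\theta)\prod_{l\neq i}f(y_l|\theta')\Bigr\}\dd y_1\cdots\mathrm dy_N
\]
and its analogue for $W'$ show that $D_N(r)$ is continuous in $(\theta,\theta')$. By Lemma~\ref{lem:balance}, $D_N\equiv0$ for all pairs in a neighbourhood of the diagonal. Also $D_1\equiv0$ by \eqref{eq:dual}.

\emph{Step 2: equations for the moments.} Fix $\theta'$ and a direction $u$ in which the score is not almost surely zero. Let $\theta=\theta'+tu$ with $t\to0$, and put
\[
\sigma^2=\Var\,W,\qquad X=\frac{W-1}\sigma,\qquad X'=\frac{1-W'}\sigma,\qquad\mu_j=\E X^j,\qquad\mu_j'=\E(X')^j .
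\]
By {\bf (H2)}, $\sigma/|t|$ has a positive limit and each $\mu_j$ stays bounded. Note that $\mu_1=0$ and $\mu_2=1$. Since $\E(W'-1)_+=\E(1-W)_+\leq\sigma$, Lemma~\ref{lem:moments} shows that $\E W^{-j}=\E(W')^{j+1}$ stays bounded for each $j$. By Jensen's inequality, so does $\E\bar W^{-j}$.

The identity $D_N\equiv0$ reads $\E(\bar W'-r)_+=\E[\bar W(1/\bar W-r)_+]$ for all $r>0$. The integrals of the functions $(x-r)_+$ determine a law on $[0,\infty)$ with finite mean, so \eqref{eq:dual} holds for $\bar W,\bar W'$ as well. Taking $g(x)=\{(1-x)/\sigma\}^j$ in the two versions of \eqref{eq:dual} gives
\begin{equation}
\label{eq:two}
\E(X')^j=\E[X^j(1+\sigma X)^{1-j}],\qquad\E(\bar X')^j=\E[\bar X^j(1+\sigma\bar X)^{1-j}].
\end{equation}
Let $M_j$ be the polynomial that gives the $j$th moment of an average of $N$ independent copies in terms of the moments of one copy. Thus $M_j(\mu)$ equals $N^{1-j}\mu_j$ plus a polynomial in $\mu_1,\dots,\mu_{j-1}$. Fix an integer $p\geq0$ and define
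\[
(T\mu)_j=\sum_{l=0}^{p+1}\binom{1-j}{l}\sigma^l\mu_{j+l}.
\]
For $x>-1$, the remainder in the expansion of $(1+x)^{1-j}$ to order $p+1$ is at most $C|x|^{p+2}\{1+(1+x)^{-j-p-1}\}$. By the moment bounds above and the Cauchy-Schwarz inequality, \eqref{eq:two} gives
\[
\mu_j'=(T\mu)_j+O(\sigma^{p+2}),\qquad M_j(\mu')=(TM(\mu))_j+O(\sigma^{p+2}).
\]
Hence $M_j(T\mu)-(TM(\mu))_j=O(\sigma^{p+2})$. The left side is a polynomial in $\sigma$ and finitely many $\mu_i$, and it vanishes identically when $\sigma=0$. Dividing by $\sigma$, we obtain
\begin{equation}
\label{eq:GH}
G_j(\mu)+\sigma H_{j,p}(\sigma,\mu)=O(\sigma^{p+1}),
\end{equation}
where $H_{j,p}$ is a polynomial and
\begin{align}
G_j(\mu)&=\sum_{i=1}^j(1-i)\mu_{i+1}\frac{\partial M_j}{\partial\mu_i}(\mu)-(1-j)M_{j+1}(\mu)\notag\\
&=(1-j)(N^{1-j}-N^{-j})\,\mu_{j+1}+\text{a polynomial in }\mu_1,\dots,\mu_j .\label{eq:G}
\end{align}
For $j\geq2$ the coefficient of $\mu_{j+1}$ is non-zero, because $N\geq2$.

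\emph{Step 3: agreement to infinite order.} Let $\mu_j^\circ$ be the moments of $(V-1)/\sigma$, where $V\sim\IG(\sigma^2)$. These moments and the negative moments of $V$ stay bounded, and $V$ and $\bar V$ satisfy \eqref{eq:selfdual}. So \eqref{eq:GH} holds for $\mu^\circ$ too, with the same polynomials. We claim that
\begin{equation}
\label{eq:flat}
\mu_j-\mu^\circ_j=O(\sigma^p)\qquad\text{for all }j\text{ and }p.
\end{equation}
This is true for $p=0$. Suppose that it holds for some $p$ and all $j$. Then $H_{j,p}(\sigma,\mu)-H_{j,p}(\sigma,\mu^\circ)=O(\sigma^p)$, and subtracting the two versions of \eqref{eq:GH} gives
\[
G_j(\mu)-G_j(\mu^\circ)=O(\sigma^{p+1})\qquad\text{for all }j.
\]
We have $\mu_1=\mu_1^\circ$ and $\mu_2=\mu_2^\circ$. By \eqref{eq:G} and induction on $j\geq2$, it follows that $\mu_{j+1}-\mu^\circ_{j+1}=O(\sigma^{p+1})$. This proves \eqref{eq:flat}.

\emph{Step 4: analytic continuation.} Let $K_j(\theta)$ be $\E(W-1)^j$ minus the $j$th central moment of $\IG(\Var\,W)$. The latter is a polynomial in $\Var\,W$, so $K_j$ is analytic on $\Theta$ by {\bf (H1)}. By \eqref{eq:flat}, $K_j(\theta'+tu)=O(|t|^p)$ for every $p$, and for every $u$ outside a proper subspace of $\R^d$. Every homogeneous term in the Taylor series of $K_j$ at $\theta'$ therefore vanishes. As $\Theta$ is connected, $K_j\equiv0$.

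So, for every $\theta\in\Theta$, $W$ has the moments of an inverse Gaussian law, and hence has that law. The point $\theta'$ was arbitrary. The last assertion follows from \eqref{eq:dual} and Theorem~\ref{thm:char}. $\square$

\medskip
\noindent{\it Proof of Corollary~\ref{cor:exp}.}
Suppose that the algorithm is exact at some $N\geq2$. The densities are continuous in $L^1$ by Scheff\'e's lemma, so Step~1 above applies. By Lemma~\ref{lem:moments},
\[
\E W^j=\frac{Z(\theta'+j(\theta-\theta'))\,Z(\theta')^{j-1}}{Z(\theta)^j}
\]
is finite for all $j$ and all $\theta$ near $\theta'$. Hence $Z$ is finite, and so analytic, on all of $\R^d$. This gives {\bf (H1)}, and {\bf (H2)} follows by dominated convergence, with score $s-\E s$. Steps~2 to~4, applied on a ball around $\theta'$, show that $W$ is inverse Gaussian for $\theta$ in that ball.

Choose a small $\delta$ such that $\delta^Ts$ is not constant. The likelihood ratio at $\theta'+2\delta$ is a constant multiple of the square of that at $\theta'+\delta$, and both are non-degenerate inverse Gaussian variables. This is impossible: such a variable has a finite exponential moment of some positive order, whereas its square has none. $\square$

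\medskip
\noindent{\it Proof of Corollary~\ref{cor:orders}.}
(i) The likelihood ratios are uniformly bounded, so {\bf (A2)} holds. With $\Lambda=\log Z$,
\[
\log\E W^2-\log\E(W')^2=\Lambda(2\theta-\theta')-3\Lambda(\theta)+3\Lambda(\theta')-\Lambda(2\theta'-\theta).
\]
This is a third difference of $\Lambda$. If it vanished for almost all pairs, $\Lambda$ would be quadratic and $s(y)$ would be Gaussian. That is impossible for a non-constant statistic taking finitely many values. So $k=1$.

(ii) Here $W$ and $W'$ have the same log-normal law, with bounded variance $v$. Assumption {\bf (A2)} and the moment bounds in {\bf (A3)} are immediate. The Cram\'er condition follows from the compactness argument used for $V$ in the proof of Theorem~\ref{thm:rate}. The third cumulant is $3v^2+v^3$, against $3v^2$ for $\IG(v)$. So $m=3$ and $\Delta=\Delta'=v^3$, which gives $k=2$.

(iii) Let $m=k+1$. The functions $w^j$, $1-m\leq j\leq m$, are linearly independent on $[1,2]$. So there is a function $\chi$, supported in $[1,2]$ and with $|\chi|\leq1/2$, such that $\int w^j\chi(w)p_1(w)\dd w$ is zero for $1-m\leq j<m$ and non-zero for $j=m$. Define two probability densities on $(0,\infty)$ by
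\[
f(w|\theta')=p_1(w)\{1+\chi(w)\},\qquad f(w|\theta)=wf(w|\theta').
\]
Then $W$ has density $f(\cdot|\theta')$, and $\E(W')^j=\E W^{1-j}$. Thus the moments of $W'$ agree with those of $\IG(1)$ up to and including order $m$, while those of $W$ first differ at order $m$. The index is $m-1=k$. Both noises have densities and moments of all orders, so {\bf (A2)} and {\bf (A3)} hold. $\square$

\end{document}
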